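# MSAP: A Tuning-Free Incremental Proximal Algorithm for Finite Sums, Governed by Gradient Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We show what an incremental method can gain from implicit (proximal or Newton) steps on single data points. Take $n$ differentiable convex functions on $\mathbb R^d$ whose average $f$ is smooth and strongly convex, with condition number $\kappa$ and minimizer $w^*$. Let $\rho$ be the smallest constant with $\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w^*)\|^2\le\rho\|\nabla f(w)\|^2$ for all $w$. This constant never exceeds the ratio $L_{\max}/\mu$ that governs variance reduction, and it can stay bounded as $\kappa\to\infty$.

We design a method with nothing to tune that reduces the gradient norm by a factor $\varepsilon$ using, in expectation,
$$O\Big(\big(n\log\Lambda+\min\{\rho,\sqrt{n\rho}\}\,\Lambda^3\big)\log\tfrac1\varepsilon\Big),\qquad \Lambda=\log_2(64\kappa),$$
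exact gradient or proximal calls to single terms, with $O(d)$ further operations per call. The bound extends to monotone equations. It holds with plain Newton steps for quadratics, and has a local Newton version for Lipschitz Hessians.

For methods that stay in the span of the oracle answers, we prove a lower bound of order $\min\{\rho,\sqrt{n\rho}\}\log\kappa\log(1/\varepsilon)$ when $n\ge2$, $\rho\ge4$, $\kappa$ is large and $\varepsilon\le\kappa^{-2}$. The hard instances are convex quadratics if $\rho\le2n$, and affine monotone equations otherwise.

## 1 Introduction

We study the finite sum problem
$$\min_{w\in\mathbb R^d}\ f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$
where each $f_i$ is convex and $f$ is $\mu$-strongly convex. If every $f_i$ is $L_{\max}$-smooth, then SAG and SVRG (Schmidt et al., 2017; Johnson and Zhang, 2013) need $O(n+L_{\max}/\mu)$ iterations per digit of accuracy. Katyusha and Point-SAGA (Allen-Zhu, 2017; Defazio, 2016) need $O(n+\sqrt{nL_{\max}/\mu})$. All of these guarantees require problem constants as inputs, and all degrade polynomially with the conditioning.

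Incremental Newton methods that aggregate Hessians (Rodomanov and Kropotov, 2016; Kovalev et al., 2019) avoid both defects near the solution, but spend at least $d^2$ operations per iteration. Chen, Yuan, Garrigos and Gower (2022) asked for a tuning-free second order method with the iteration cost of SGD. Their Stochastic Average Newton method (SAN) uses one Hessian at a time and costs $O(d)$ per iteration on generalized linear models. However, their rate needs an extra assumption along the iterates, and is slower than that of SVRG.

Known lower bounds suggest that such a method has little to gain. The complexity $n+\sqrt{nL_{\max}/\mu}$ cannot be improved by proximal calls (Woodworth and Srebro, 2016), nor by a broad class of subsampled Newton methods (Arjevani and Shamir, 2017). But these bounds concern the worst problem with a given $L_{\max}/\mu$, and this ratio may be the wrong measure of difficulty for implicit steps.

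> **Objective.** Find an incremental method with cheap iterations and nothing to tune that always matches accelerated variance reduction up to logarithms, and is sometimes far faster than gradient methods can be. Identify the quantity that governs it.

Write $g_i=\nabla f_i$ and $g=\frac1n\sum_i g_i$. We start from the *function splitting* system of Chen et al. (2022):
$$\frac1n\sum_{i=1}^n\alpha_i=0,\qquad \alpha_i=g_i(w),\quad i=1,\dots,n.\tag{2}$$
Their analysis uses the conditioning of the whole system. We show that, up to logarithms, it is enough to control how far the $\alpha_i$ move when the first row is perturbed. This is measured by the smallest constant $\rho$ such that
$$\frac1n\sum_{i=1}^n\|g_i(w)-g_i(w^*)\|^2\le\rho\,\|g(w)\|^2\quad\text{for all }w.\tag{3}$$
We call $\rho$ the *growth constant*. Inequality (3) is the mean-square form of the strong growth condition (Schmidt and Le Roux, 2013; Vaswani et al., 2019), applied after subtracting $g_i(w^*)$. Because of this subtraction, it does not require interpolation.

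Put
$$\Phi(x)=\min\{x,\sqrt{nx}\}.$$
Our contributions are as follows.

- We introduce MSAP (Multiscale Stochastic Average Proximal method), which takes no problem constant as input. With exact proximal steps, it needs $n+\Phi(\rho)$ expected calls per digit, up to factors polylogarithmic in the condition number $\kappa$ of $f$ (Theorem 4.1). The guarantee is global, covers monotone equations, and adapts to the local value of $\rho$.
- We obtain the same type of bound with one Newton step per iteration, globally for quadratics and locally when $\nabla^2f$ is Lipschitz (Corollary 4.2).
- We prove that span methods need $\Omega(\Phi(\rho)\log\kappa)$ calls per digit, for $\rho\ge4$, large $\kappa$ and high accuracy (Theorem 4.3). The instances are convex quadratics when $\rho\le2n$, and monotone equations otherwise.

Gradient steps cannot give such a bound. If all $f_i$ equal one high-dimensional quadratic, then $\rho=1$. Yet methods that combine gradients linearly need $\Omega(\sqrt\kappa)$ calls per digit (Nesterov, 2004, Theorem 2.1.13).

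The closest guarantees are those for variance reduced proximal point methods. Under similarity at the solution with constant $\delta$ (see Proposition 3.1), they need $n+\delta^2/\mu^2$ calls per digit (Khaled and Jin, 2023; Richtárik et al., 2024; Sadiev et al., 2024). Gasanov and Richtárik (2024) give a bound $n+n\delta/\mu$. Since $\rho\le1+\delta^2/\mu^2$, our bound is at most $n+\sqrt n\,\delta/\mu$ up to logarithms. If similarity holds between all pairs of points, Lin et al. (2023) obtain $n+n^{3/4}\sqrt{\delta/\mu}$, which is a better function of $\delta$. All of these are polynomial in $\delta/\mu$, which can be of order $\kappa$ while $\rho\le2$.

Recent optimal second order bounds (Tsedenov and Kovalev, 2026; Zhang et al., 2026) address a different question. They count Hessian evaluations and leave linear algebra unrestricted, so a quadratic sum costs $n$ calls.

We borrow several ideas. Our inner iteration and its Lyapunov function adapt Point-SAGA (Defazio, 2016). Smoothing the terms through proximal calls is used by Woodworth and Srebro (2016). Geometrically increasing regularization is the standard way to make stochastic gradients small (Allen-Zhu, 2018; Davis and Drusvyatskiy, 2018; Foster et al., 2019). Cycling through step sizes to obtain a $\log\kappa$ dependence comes from alternating direction methods for commuting matrices (Peaceman and Rachford, 1955; Wachspress, 1962), extended to certain noncommuting elliptic problems by Widlund (1966).

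Section 2 derives MSAP, Section 3 bounds $\rho$ in examples, and Section 4 states the complexity results. All proofs are in the Appendix. The following assumption is in force throughout.

> **Assumption 1.1.** Each $g_i:\mathbb R^d\to\mathbb R^d$ is continuous and monotone. The average $g$ is $\mu$-strongly monotone and $L$-Lipschitz, with $\mu>0$.

The $g_i$ need not be gradients, and no bound on their individual smoothness is used. We denote the zero of $g$ by $w^*$, and set $\kappa=L/\mu$ and $\Lambda=\log_2(64\kappa)$.

## 2 Function splitting at every scale

If $A$ is continuous and monotone on $\mathbb R^d$ and $s>0$, then $I+sA$ is a bijection (Minty, 1962). We may therefore define the resolvents
$$J_{s,i}=(I+sg_i)^{-1},\qquad J_s=(I+sg)^{-1}.$$
A *call* is one exact evaluation of $g_i$ or of $J_{s,i}$. For problem (1), $J_{s,i}$ is the proximal operator of $sf_i$. The map $J_s$ appears only in the analysis.

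For a table $\alpha=(\alpha_1,\dots,\alpha_n)$ of vectors, write
$$\bar\alpha=\frac1n\sum_i\alpha_i,\qquad|\alpha|^2=\frac1n\sum_i\|\alpha_i\|^2.$$
Inner products of tables carry the same factor $1/n$. Let $G(w)=(g_1(w),\dots,g_n(w))$.

### 2.1 One scale: a regularized splitting system

A unit SAN step on row $j$ keeps $w+\alpha_j$ fixed and enforces the linearization of $\alpha_j=g_j(w)$. It is thus a resolvent call for the linearized map, with $s=1$. We use steps of this kind with a varying $s$.

Fix a center $c\in\mathbb R^d$, an anchor table $\beta$, and $\sigma,\lambda>0$. Regularize both groups of rows in (2):
$$\bar\alpha=\frac{c-w}{\sigma},\qquad \alpha_i=g_i\big(w-\lambda(\alpha_i-\beta_i)\big),\quad i=1,\dots,n.\tag{4}$$
This is a subproblem of the kind solved by the proximal method of multipliers (Rockafellar, 1976). For $\lambda=0$ its solution would be $w=J_\sigma(c)$. Algorithm 1 solves (4) approximately, one row at a time.

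> **Algorithm 1: Stage$(c,\sigma,\beta,K,T)$**, for real $K\ge1$
>
> 1. Set $Q=\max\{K,K^2/n\}$, $\ t=\sigma/K$, $\ \lambda=\sigma/Q$, $\ \theta=K/(K+1)$, $\ s=\theta t+\lambda$.
> 2. Initialize $w=c$ and $\alpha=\beta$.
> 3. Repeat $T$ times:
>    - Sample $j\in\{1,\dots,n\}$ uniformly.
>    - Set $v=\theta\big(w+t(\alpha_j-\bar\alpha)\big)+(1-\theta)c$ and $z=v+\lambda\beta_j$.
>    - Set $u=(z-J_{s,j}(z))/s$ and $w\leftarrow v-\theta tu$.
>    - If $K\ge n$, set $\alpha_j\leftarrow u$ and update $\bar\alpha$.
> 4. Return $w$.

Note that $K=\Phi(Q)$. Let $y=J_\sigma(c)$. Lemma A.2 shows that for $\eta\le1/6$ and $T\ge2K\ln(1/\eta)$, the output $c^+$ satisfies
$$\mathbb E\|c^+-y\|^2\le\sigma^2\Big(12\eta\|g(y)\|^2+\frac{2|G(y)-\beta|^2}{Q}\Big).\tag{5}$$
Neither $L$ nor $\mu$ appears here. A proximal step on the full sum has the same cost at every scale $\sigma$, as long as the anchor is close to $G(y)$.

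### 2.2 MSAP: sweeping through the scales

The growth condition supplies such an anchor. If $\|g(w)\|=r$, then by (3) the table $\beta=G(w)$ is within $2r\sqrt\rho$ of $G(y)$ for every $y$ with $\|g(y)\|\le r$.

One exact proximal step with $\sigma\gg1/\mu$ would make the gradient small. The error in (5), however, may lie along directions of high curvature and produce a large gradient. So we take further steps, halving $\sigma$ each time, until $\sigma\ll1/L$. Each step repairs the previous one, and $O(\log\kappa)$ steps suffice.

> **Algorithm 2: Sweep$(w,\nu,m,K)$**
>
> 1. Set $\beta=G(w)$, $\ c_1=w$ and $T=\lceil2K\ln(4800m)\rceil$.
> 2. For $k=1,\dots,2m$, set $\sigma_k=2^{m-k}\nu$ and $c_{k+1}=\text{Stage}(c_k,\sigma_k,\beta,K,T)$.
> 3. Return $c_{2m+1}$.

One pass over the data tells us whether a sweep has halved the residual. This lets us search for $m$ and $K$.

> **Algorithm 3: MSAP**
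>
> **Input:** $w^0$ with $r_0=\|g(w^0)\|>0$, and a tolerance $\varepsilon$.
>
> 1. Set $w=w^0$ and $\nu=r_0/\|g(w^0)-g(w^0-g(w^0))\|$.
> 2. While $\|g(w)\|>\varepsilon r_0$, run the following *phase*. For rounds $b=0,1,2,\dots$, and within each round for $q=1,\dots,2^b$:
>    - Set $m=2^q$ and $K=n2^b/(q^3m)$. Skip this $q$ if $K<1$.
>    - Compute $w'=\text{Sweep}(w,\nu,m,K)$ and $G(w')$.
>    - If $\|g(w')\|\le\frac12\|g(w)\|$, set $w\leftarrow w'$ and end the phase.
>
> **Output:** $w$.

MSAP stores $O(nd)$ numbers, as SAN does. The table is copied only in stages with $K\ge n$, so the work outside the oracle is $O(d)$ per call, amortized.

**Generalized linear models.** Let $f_i(w)=\phi_i(a_i^\top w)+\frac{\mu_0}2\|w\|^2$. Then
$$J_{s,i}(z)=\frac{z-s\phi_i'(x)a_i}{1+s\mu_0},\qquad\text{where}\quad(1+s\mu_0)x+s\|a_i\|^2\phi_i'(x)=a_i^\top z.$$
A call costs $O(d)$ operations and one monotone scalar equation. The Newton version in Corollary 4.2 only solves systems with matrix $I+s\nabla^2f_j(w)$. For any smooth separable convex regularizer this matrix is diagonal plus rank one, so the cost is $O(d)$, as for SAN.

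**Table 1.** Calls per digit of accuracy. Each bound holds under the assumptions of its source.

| Method | Calls | Constants used |
|---|---|---|
| SAG, SVRG | $n+L_{\max}/\mu$ | $L_{\max}$ (SVRG also $\mu$) |
| Katyusha, Point-SAGA | $n+\sqrt{nL_{\max}/\mu}$ | $L_{\max},\mu$ |
| Sadiev et al. (2024) | $n+\delta^2/\mu^2$ | $\delta,\mu$ |
| Lin et al. (2023) | $n+n^{3/4}\sqrt{\delta/\mu}$ | $\delta,\mu$ |
| MSAP (Theorem 4.1) | $n\log\Lambda+\Phi(\rho)\Lambda^3$ | none |
| Span lower bound (Theorem 4.3) | $\Phi(\rho)\Lambda$ | any |

## 3 The growth constant in examples

We also use a local form of (3). For $r>0$, define
$$\rho(r)=r^{-2}\max\big\{|G(w)-G(w^*)|^2:\ \|g(w)\|\le r\big\}.$$
The constraint set is compact, so $\rho(r)$ is always finite. Since $g$ is onto, $\rho(r)\ge1$. Moreover, $r^2\rho(r)$ is nondecreasing and $\rho=\sup_r\rho(r)$.

For twice differentiable terms, with $H_i=\nabla^2f_i(w)$ and $H=\nabla^2f(w)$, put
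$$\rho_H(w)=\lambda_{\max}\Big(H^{-1}\Big(\frac1n\sum_iH_i^2\Big)H^{-1}\Big).$$
Then $\sqrt{n\rho_H(w)}$ is the norm of the map $p\mapsto(H_iH^{-1}p)_{i}$ into $\mathbb R^{nd}$. This map is one block of the inverse Jacobian of (2).

> **Proposition 3.1.**
>
> (a) If each $f_i$ is convex and $L_{\max}$-smooth, then $\rho\le L_{\max}/\mu$.
>
> (b) If $\frac1n\sum_i\|g_i(w)-g(w)-g_i(w^*)\|^2\le\delta^2\|w-w^*\|^2$ for all $w$, then $\rho\le1+\delta^2/\mu^2$.
>
> (c) If the $f_i$ are separable in a common orthonormal basis, which need not be known, then $\rho\le n$.
>
> (d) Let $f_i(w)=\phi_i(a_i^\top w)+\frac{\mu_0}2\|w\|^2$, with $\|a_i\|=1$, $\mu_0\ge0$ and $\phi_i$ convex and differentiable. Let $S$ be a nonempty set of samples whose Gram matrix is $\succeq\tau I$, with $\tau>0$. Suppose that $\phi_i'$ is $L_i$-Lipschitz for $i\notin S$, and that $\frac1n\sum_{i\notin S}L_ia_ia_i^\top\preceq L_0I$. Then
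> $$\rho\le\frac{3n}\tau\Big(1+\frac{L_0}\mu\Big).$$
>
> (e) For quadratics, $\rho=\rho_H$. If the $f_i$ are $C^2$, then $\limsup_{r\to0}\rho(r)\le\rho_H(w^*)$.

For example, take two commuting Hessians whose eigenvalue pairs include $(1,1)$, $(1,\kappa)$ and $(\kappa,\kappa)$, and lie in $[1,\kappa]^2$. Then $\rho\le2$ by (c), while $L_{\max}/\mu$ and $\delta/\mu$ are of order $\kappa$.

Part (d) needs no commutativity. If the samples in $S$ point in well separated directions, their losses can be arbitrarily stiff and unequal without changing the bound.

The gain is not universal. For least squares with unit-norm rows, (e) gives $\rho=L_{\max}/\mu$, and we only recover the accelerated rate up to logarithms.

## 4 Complexity of incremental implicit steps

### 4.1 Linear convergence of MSAP

> **Theorem 4.1.** Let Assumption 1.1 hold and let $\varepsilon\in(0,1/2]$. From any $w^0$, MSAP stops almost surely and returns $w$ with $\|g(w)\|\le\varepsilon r_0$. For a universal constant $C$, its expected number of calls is at most
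> $$C\sum_{0\le j<\log_2(1/\varepsilon)}\Big(n\log\Lambda+\Lambda(\log\Lambda)^3\,\Phi\big(\Lambda\rho(2^{-j}r_0)\big)\Big).\tag{6}$$
> In particular, if $\rho<\infty$, it is
> $$O\Big(\big(n\log\Lambda+\min\{\rho,\sqrt{n\rho}\}\,\Lambda^3\big)\log\tfrac1\varepsilon\Big).$$
> If $\kappa$ and $\rho$ are known, one may skip the search and repeat sweeps with $m=\lceil\Lambda\rceil$ and $K=\Phi(3200m\rho)$, keeping the acceptance test. The expected number of calls is then $O\big((n+\Lambda\log\Lambda\;\Phi(\Lambda\rho))\log\frac1\varepsilon\big)$.

When $\rho=O(n)$, MSAP thus needs a number of passes per digit that is polylogarithmic in $\kappa$. When $\rho\le n/(\Lambda^2\log\Lambda)$, the version with known constants needs $O(1)$ passes per digit. This is the local rate of the stochastic Newton method of Kovalev et al. (2019), obtained here globally and without aggregating Hessians. For $C^2$ terms, (6) and Proposition 3.1(e) show that $\rho$ is eventually replaced by $\rho_H(w^*)$.

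For quadratics, a resolvent call is exactly one Newton step. For other functions we can linearize once per phase.

> **Corollary 4.2 (Newton steps only).** Let the $f_i$ be convex and $C^2$, let Assumption 1.1 hold, and let $\nabla^2f$ be $L_2$-Lipschitz. Suppose that $9L_2r_0\le2\mu^2$, and set
> $$\rho_N=\max\{\rho_H(w):\|w-w^*\|\le r_0/\mu\}.$$
> Run each phase of MSAP, including its acceptance test, on the maps $x\mapsto\nabla f_i(w)+\nabla^2f_i(w)(x-w)$, where $w$ is the starting point of the phase. For $\varepsilon\in(0,1/2]$, the method reaches $\|\nabla f(w)\|\le\varepsilon r_0$ after
> $$O\big((n\log\Lambda+\Phi(\rho_N)\Lambda^3)\log(1/\varepsilon)\big)$$
> expected calls. Each call is a gradient, a Hessian-vector product, or a solve with $I+s\nabla^2f_j(w)$, for a single term.

### 4.2 A lower bound

A *span method* starts at $w^0=0$, and its query points and its output lie in the linear span of the earlier oracle answers. Its indices, step sizes and coefficients may be chosen in any way, even with full knowledge of the instance. MSAP started at $0$ is a span method.

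> **Theorem 4.3.** Let $n\ge2$, $\rho_0\ge4$, $\kappa_0\ge\max\{600,\rho_0/n\}$ and $0<\varepsilon\le\kappa_0^{-2}$. There are a dimension $d$ and affine maps $g_1,\dots,g_n$ satisfying Assumption 1.1, with $\kappa\le\kappa_0$ and $\rho\le\rho_0$, such that the following holds. Every run of a span method that returns $w$ with $\|g(w)\|\le\varepsilon\|g(0)\|$ makes at least
> $$\frac1{1000}\,\min\{\rho_0,\sqrt{n\rho_0}\}\ \ln\kappa_0\ \ln\frac1\varepsilon$$
> calls. If $\rho_0\le2n$, the $g_i$ are gradients of convex quadratics.

In this range, the dependence on $\rho$ in Theorem 4.1 is optimal among span methods, and a multiplicative factor $\log\kappa$ is unavoidable. For $\rho_0\ge n$, the bound (6) exceeds the lower bound by a factor $O(\sqrt\Lambda\log^3\Lambda)$. For $\rho_0<n$, the factor is $O(\Lambda\log^3\Lambda)$, apart from the term $n\log\Lambda$.

For minimization with $\rho_0\gg n$, the factor $\sqrt{n\rho_0}$ alone already follows from Proposition 3.1(a) and the bounds of Woodworth and Srebro (2016) and Arjevani and Shamir (2017), in their oracle models.

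## 5 Conclusion

With exact implicit steps on single terms, the growth constant replaces the condition number in the complexity of finite sums, up to logarithms. One tuning-free method attains this bound for both minimization and monotone equations. Our results are theoretical: the constants are not optimized, and we report no experiments. Three questions remain open.

- What is the exact power of $\log\kappa$? For monotone equations with $\rho\ge n$, our bounds place it between $1$ and $3/2$.
- Does the product $\sqrt{n\rho}\log\kappa$ remain a lower bound for convex minimization when $\rho\gg n$?
- Does the factor $\log\kappa$ persist for nonlinear problems without the span restriction?

# Appendix

Appendix A analyzes one stage, then one sweep, and then proves Theorem 4.1 and Corollary 4.2. Appendix B proves Proposition 3.1, and Appendix C proves Theorem 4.3. We often use the inequality $\|w-w^*\|\le\|g(w)\|/\mu$, which follows from strong monotonicity.

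## A Proofs of the upper bounds

### A.1 The regularized system

For $w\in\mathbb R^d$, let $Y_i(w)$ be the unique solution $u$ of $u=g_i(w-\lambda(u-\beta_i))$. Explicitly,
$$Y_i(w)=\big(w+\lambda\beta_i-J_{\lambda,i}(w+\lambda\beta_i)\big)/\lambda.$$
Monotonicity of $g_i$ gives
$$\langle Y_i(w)-Y_i(w'),w-w'\rangle\ge\lambda\|Y_i(w)-Y_i(w')\|^2.\tag{7}$$
Hence $Y_i$ is continuous and monotone. System (4) is equivalent to $\alpha_i=Y_i(w)$ together with $w+\frac\sigma n\sum_iY_i(w)=c$. By Minty's theorem it has a unique solution $(w^\circ,\alpha^\circ)$.

> **Lemma A.1.** Let $y=J_\sigma(c)$, $D=|G(y)-\beta|$ and $\lambda=\sigma/Q$. Then
> $$|\alpha^\circ-\beta|\le D\qquad\text{and}\qquad\|w^\circ-y\|^2\le\frac{\sigma^2D^2}{4Q}.$$

*Proof.* Apply monotonicity of $g_i$ to the points $w^\circ-\lambda(\alpha_i^\circ-\beta_i)$ and $y$, and average over $i$:
$$0\le\langle\bar\alpha^\circ-g(y),w^\circ-y\rangle-\lambda\langle\alpha^\circ-G(y),\alpha^\circ-\beta\rangle.$$
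We have $\bar\alpha^\circ=(c-w^\circ)/\sigma$ and $g(y)=(c-y)/\sigma$, so the first term equals $-\|w^\circ-y\|^2/\sigma$. Put $A=|\alpha^\circ-\beta|$. By Cauchy–Schwarz, $\langle\alpha^\circ-G(y),\alpha^\circ-\beta\rangle\ge A^2-AD$. Therefore
$$0\le\|w^\circ-y\|^2/\sigma\le\lambda A(D-A)\le\lambda D^2/4,$$
which gives both claims. ∎

### A.2 One stage

> **Lemma A.2.** Let $0<\eta\le1/6$ and $T\ge2K\ln(1/\eta)$. Then the output $c^+$ of Algorithm 1 satisfies (5).

*Proof.* Consider one iteration, which maps $(w,\alpha)$ to $(w^+,\alpha^+)$. The point $x=J_{s,j}(z)$ satisfies $u=g_j(x)$ and
$$x=z-su=w^+-\lambda(u-\beta_j).$$
Thus $u=Y_j(w^+)$. Dividing $w^+=v-\theta tu$ by $\theta$ gives
$$(1+1/K)\,w^++tu=w+t(\alpha_j-\bar\alpha)+c/K.$$
By (4), the same identity holds with $w^+=w=w^\circ$, $\alpha=\alpha^\circ$ and $u=\alpha_j^\circ$.

Write $\tilde w=w-w^\circ$, $\tilde\alpha=\alpha-\alpha^\circ$ and $\tilde u=u-\alpha_j^\circ$. Subtracting the two identities gives
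$$(1+1/K)\,\tilde w^++t\tilde u=\tilde w+t\big(\tilde\alpha_j-\overline{\tilde\alpha}\big).$$
Take squared norms and average over $j$. On the left, (7) gives $\langle\tilde w^+,\tilde u\rangle\ge\lambda\|\tilde u\|^2$. On the right, $\tilde\alpha_j-\overline{\tilde\alpha}$ has mean zero and second moment at most $|\tilde\alpha|^2$. With $\zeta=t^2+2t\lambda$, we obtain
$$(1+2/K)\,\mathbb E_j\|\tilde w^+\|^2+\zeta\,\mathbb E_j\|\tilde u\|^2\le\|\tilde w\|^2+t^2|\tilde\alpha|^2.\tag{8}$$
Note also that $(1+2/K)^{-1}\le1-\frac2{3K}$ and $(1-\frac2{3K})^T\le\eta$.

*Case $K<n$.* Here $Q=K$ and the table stays equal to $\beta$, so $|\tilde\alpha|\le D$ by Lemma A.1. Iterate (8) and use $\sum_{k\ge1}(1+2/K)^{-k}=K/2$:
$$\mathbb E\|c^+-w^\circ\|^2\le\eta\|c-w^\circ\|^2+\frac{\sigma^2D^2}{2Q}.$$

*Case $K\ge n$.* Here $\lambda=tn/K$, so $\zeta=t^2(1+2n/K)\le3t^2$. Also $nt^2=\sigma^2/Q$. Define
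$$V=(1+2/K)\|\tilde w\|^2+n\zeta|\tilde\alpha|^2.$$
The table update gives $n\,\mathbb E_j|\tilde\alpha^+|^2=(n-1)|\tilde\alpha|^2+\mathbb E_j\|\tilde u\|^2$. Combining this with (8),
$$\mathbb E_jV^+\le\|\tilde w\|^2+(n\zeta-2t\lambda)|\tilde\alpha|^2\le\Big(1-\frac2{3K}\Big)V,$$
because $2t\lambda/(n\zeta)=2/(K+2n)\ge2/(3K)$. Initially $|\tilde\alpha|\le D$, so
$$\mathbb E\|c^+-w^\circ\|^2\le3\eta\|c-w^\circ\|^2+\frac{3\eta\,\sigma^2D^2}Q.$$

*Both cases.* Since $\eta\le1/6$, we have shown that
$$\mathbb E\|c^+-w^\circ\|^2\le3\eta\|c-w^\circ\|^2+\frac{\sigma^2D^2}{2Q}.$$
Since $c-y=\sigma g(y)$, Lemma A.1 gives $\|c-w^\circ\|^2\le2\sigma^2\|g(y)\|^2+\sigma^2D^2/(2Q)$. Hence
$$\mathbb E\|c^+-w^\circ\|^2\le\sigma^2\Big(6\eta\|g(y)\|^2+\frac{3D^2}{4Q}\Big).$$
Finally, $\|c^+-y\|^2\le2\|c^+-w^\circ\|^2+2\|w^\circ-y\|^2$, and Lemma A.1 yields (5). ∎

### A.3 One sweep

> **Lemma A.3.** Let $r=\|g(w)\|>0$ and $\nu\in[1/L,1/\mu]$. Let $m\ge\Lambda$ be an integer and let $K\ge\Phi(3200m\rho(r))$. With probability at least $3/4$, the output $w'$ of Algorithm 2 satisfies $\|g(w')\|\le r/2$.

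*Proof.* The hypotheses imply
$$Q\ge3200m\rho(r),\qquad\sigma_1\ge\frac{32}\mu,\qquad\sigma_{2m}\le\frac1{64L}.$$
For $k=1,\dots,2m$, define the exact proximal point, its residual and the scaled error:
$$y_k=J_{\sigma_k}(c_k),\qquad p_k=g(y_k)=\frac{c_k-y_k}{\sigma_k},\qquad e_k=\frac{c_{k+1}-y_k}{\sigma_k}.$$
Both $y_k$ and $p_k$ are determined before stage $k$ begins.

*Step 1: the first residual is small.* Monotonicity gives $\langle p_1,w-\sigma_1p_1-w^*\rangle\ge0$. Hence
$$\|p_1\|\le\frac{\|w-w^*\|}{\sigma_1}\le\frac r{32}.$$

*Step 2: the errors add in squares.* Since $\sigma_k=2\sigma_{k+1}$, we have $y_{k+1}-y_k=\sigma_{k+1}(2e_k-p_{k+1})$. Put $\Delta=p_{k+1}-p_k$. Monotonicity of $g$ gives $\langle\Delta,p_{k+1}\rangle\le2\langle\Delta,e_k\rangle$. Therefore
$$\|p_{k+1}\|^2-\|p_k\|^2=2\langle\Delta,p_{k+1}\rangle-\|\Delta\|^2\le4\langle\Delta,e_k\rangle-\|\Delta\|^2\le4\|e_k\|^2.\tag{9}$$

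*Step 3: each error is small.* On the event $\|p_k\|\le r$, both $y_k$ and $w$ have residual at most $r$. Comparing each with $w^*$ gives $|G(y_k)-\beta|^2\le4\rho(r)r^2$. On this event, Lemma A.2 with $\eta=1/(4800m)$ gives
$$\mathbb E\big[\|e_k\|^2\mid c_1,\dots,c_k\big]\le\Big(12\eta+\frac{8\rho(r)}Q\Big)r^2\le\frac{r^2}{200m}.$$
Let $Z=\sum_{k=1}^{2m}\|e_k\|^2\,\mathbf 1\{\|p_k\|\le r\}$. Then $\mathbb EZ\le r^2/100$. By Markov's inequality, $Z\le r^2/25$ with probability at least $3/4$.

*Step 4: conclusion.* Suppose that $Z\le r^2/25$. If $\|p_j\|\le r$ for all $j<k$, then (9) gives
$$\|p_k\|^2\le\frac{r^2}{1024}+4Z\le(0.41\,r)^2.$$
By induction, this bound holds for every $k\le2m$. In particular every indicator in $Z$ equals one, so $\|e_{2m}\|\le r/5$. Since $w'=y_{2m}+\sigma_{2m}e_{2m}$,
$$\|g(w')\|\le\|p_{2m}\|+L\sigma_{2m}\|e_{2m}\|\le0.41\,r+\frac r{320}<\frac r2.\qquad∎$$

### A.4 Proof of Theorem 4.1

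Assumption 1.1 gives $\mu\|x-x'\|\le\|g(x)-g(x')\|\le L\|x-x'\|$. So the value $\nu$ in Algorithm 3 lies in $[1/L,1/\mu]$. Computing it takes $2n$ calls.

*Cost of a round.* A sweep with $m=2^q$ and $K=n2^b/(q^3m)\ge1$ makes
$$2m\lceil2K\ln(4800m)\rceil=O(mKq)=O(n2^b/q^2)$$
resolvent calls. Round $b$ contains at most $2^b$ sweeps, and each needs $O(n)$ evaluations of the $g_i$. Summing over $q$, round $b$ costs at most $C_1n2^b$ calls, for a universal constant $C_1$.

*Cost of a phase.* Condition on the starting point of the phase, and let $r$ be its residual. Put $q_*=\lceil\log_2\Lambda\rceil$ and $m_*=2^{q_*}\in[\Lambda,2\Lambda)$. Let $b_*$ be the smallest integer such that
$$n2^{b_*}\ge\max\big\{nq_*,\ q_*^3m_*\Phi(3200m_*\rho(r))\big\}.$$
Every round $b\ge b_*$ includes the value $q=q_*$, and the corresponding sweep satisfies the hypotheses of Lemma A.3. Sweeps use fresh samples. So each such round, if it is reached, ends the phase with conditional probability at least $3/4$.

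The phase therefore ends almost surely, and its expected cost is at most
$$C_1n\Big(\sum_{b\le b_*}2^b+\sum_{k\ge1}2^{b_*+k}4^{-k}\Big)\le3C_1n2^{b_*}.$$
The function $\Phi$ is increasing, and $\Phi(ax)\le a\Phi(x)$ for $a\ge1$. By minimality of $b_*$, the expected cost is
$$O\big(n\log\Lambda+\Lambda(\log\Lambda)^3\Phi(\Lambda\rho(r))\big).\tag{10}$$

*Sum over the phases.* Each phase at least halves the residual. So for each $j\ge0$, at most one phase starts with $r\in(2^{-j-1}r_0,2^{-j}r_0]$, and this can happen only if $2^{-j}>\varepsilon$. For such $r$ we have $\rho(r)\le4\rho(2^{-j}r_0)$, because $r^2\rho(r)$ is nondecreasing. Summing (10) proves (6).

The second bound follows from $\Phi(\Lambda\rho)\le\Lambda\Phi(\rho)$ and $(\log\Lambda)^3=O(\Lambda)$. With known constants, Lemma A.3 shows that a phase takes at most $4/3$ sweeps in expectation. Each costs $O(n+\Lambda\log\Lambda\;\Phi(\Lambda\rho))$ calls, including its test. ∎

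### A.5 Proof of Corollary 4.2

Suppose that a phase starts at $w$ with $r=\|\nabla f(w)\|\le r_0$. Then $\|w-w^*\|\le r_0/\mu$. The linearized maps satisfy Assumption 1.1 with the same $\mu$ and $L$. By Proposition 3.1(e), their growth constant is $\rho_H(w)\le\rho_N$. The phase thus has expected cost (10), with $\rho_N$ in place of $\rho(r)$.

It returns $w'$ with $\|\nabla f(w)+\nabla^2f(w)(w'-w)\|\le r/2$. Hence $\|w'-w\|\le3r/(2\mu)$, and
$$\|\nabla f(w')\|\le\frac r2+\frac{L_2}2\|w'-w\|^2\le\frac r2+\frac{9L_2r^2}{8\mu^2}\le\frac{3r}4.$$
By induction, $O(\log(1/\varepsilon))$ phases suffice. ∎

## B Proof of Proposition 3.1

Write $v=w-w^*$, and note that $\langle g(w),v\rangle\le\|g(w)\|^2/\mu$.

**(a)** The gradient of a convex $L_{\max}$-smooth function is cocoercive. Averaging this inequality over $i$ gives
$$|G(w)-G(w^*)|^2\le L_{\max}\langle g(w),v\rangle\le\frac{L_{\max}}\mu\|g(w)\|^2.$$

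**(b)** The table $G(w)-G(w^*)$ has mean $g(w)$ and variance at most $\delta^2\|v\|^2\le\delta^2\|g(w)\|^2/\mu^2$.

**(c)** Work in the common basis. For each coordinate $k$, the numbers $\Delta_{ik}=\partial_kf_i(w)-\partial_kf_i(w^*)$ all have the sign of $v_k$ or vanish. Hence $\sum_i\Delta_{ik}^2\le(\sum_i\Delta_{ik})^2=n^2g(w)_k^2$. Sum over $k$ and divide by $n$.

**(d)** Write $y_i=\phi_i'(a_i^\top w)-\phi_i'(a_i^\top w^*)=c_i\,a_i^\top v$, where $c_i\ge0$ for all $i$ and $c_i\le L_i$ for $i\notin S$. Define
$$B=\frac1n\sum_ic_ia_ia_i^\top,\qquad B'=\frac1n\sum_{i\notin S}c_ia_ia_i^\top,\qquad p=g(w)=Bv+\mu_0v.$$
Then $\|Bv\|\le\|p\|$ and $v^\top B'v\le\langle p,v\rangle\le\|p\|^2/\mu$. Expanding the squares gives
$$|G(w)-G(w^*)|^2=\frac1n\sum_iy_i^2+\|p\|^2-\|Bv\|^2\le\frac1n\sum_iy_i^2+\|p\|^2.$$
For $i\notin S$ we have $c_i\le L_i\le nL_0$, so
$$\frac1n\sum_{i\notin S}y_i^2\le nL_0\,v^\top B'v\le\frac{nL_0}\mu\|p\|^2.$$
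For the remaining indices, use the Gram bound and $\|B'v\|^2\le L_0v^\top B'v$:
$$\tau\sum_{i\in S}y_i^2\le\Big\|\sum_{i\in S}y_ia_i\Big\|^2=n^2\|Bv-B'v\|^2\le2n^2\Big(1+\frac{L_0}\mu\Big)\|p\|^2.$$
Thus $\rho\le1+nL_0/\mu+(2n/\tau)(1+L_0/\mu)$. The claim follows because $\tau\le1$.

**(e)** For quadratics, $g_i(w)-g_i(w^*)=H_iH^{-1}g(w)$ and $g$ is onto, so $\rho=\rho_H$. For $C^2$ terms, take the Hessians at $w^*$. Uniformly over $\|g(w)\|\le r$, we have $g_i(w)-g_i(w^*)=H_iv+o(r)$ and $Hv=g(w)+o(r)$. Hence $|G(w)-G(w^*)|\le r\sqrt{\rho_H(w^*)}+o(r)$. ∎

## C Proof of Theorem 4.3

We arrange the solution as a collection of Cauchy matrices. A span method can only build low-rank approximations to them, and we show that these are inaccurate. The link between rational iterations and singular values of Cauchy matrices is classical; see Beckermann and Townsend (2017). We prove the estimate we need directly.

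### C.1 The instance

Set
$$N=\min\{n,\lfloor\rho_0/2\rfloor\},\qquad\chi=\max\Big\{1,\sqrt{\rho_0/(2n)}\Big\},\qquad\psi=\arccos(1/\chi)\in[0,\pi/2).$$
Checking the cases $\rho_0\ge2n$ and $\rho_0<2n$ separately gives
$$N\ge2,\qquad2N\chi^2\le\rho_0,\qquad N\chi\ge\Phi(\rho_0)/3,\qquad\chi\le\sqrt{\kappa_0}.$$
Next set
$$h=\frac{4\pi^2}{\chi\ln(1/\varepsilon)},\qquad X=\frac{\ln\kappa_0}{2h},\qquad M=\lfloor X\rfloor+1,\qquad x_k=e^{kh}\quad(0\le k<M).$$
Since $\varepsilon\le\kappa_0^{-2}$ and $\kappa_0\ge600>e^{2\pi}$, we have $X\ge(\ln\kappa_0)^2/(4\pi^2)\ge1$. Hence $M-1\ge X/2$ and $M\le2X$.

Partition $\{1,\dots,n\}$ into groups $S_1,\dots,S_N$, each of size at least $\lfloor n/N\rfloor\ge n/(2N)$. Let $p_\gamma=|S_\gamma|/n$. Then both $p_\gamma$ and $1-p_\gamma$ are at least $1/(2N)$.

We work in $\mathbb C^{NM^2}$, viewed as a real Euclidean space, with coordinates indexed by $(\gamma,k,l)$. Let $\mathbf 1$ be the all-ones vector. Define $g_j(w)=H_jw-\mathbf 1$, where $H_j$ is diagonal with entries
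$$(H_j)_{\gamma kl}=\begin{cases}x_ke^{\mathrm i\psi}/p_\gamma,&j\in S_\gamma,\\ x_le^{-\mathrm i\psi}/(1-p_\gamma),&j\notin S_\gamma.\end{cases}$$
These entries have positive real part, so each $g_j$ is monotone. If $\rho_0\le2n$, then $\psi=0$, and $g_j$ is the gradient of a convex quadratic.

The average $H$ of the $H_j$ has entries
$$H_{\gamma kl}=x_ke^{\mathrm i\psi}+x_le^{-\mathrm i\psi}=2\sqrt{x_kx_l}\,\cosh\Big(\frac{(k-l)h}2+\mathrm i\psi\Big).\tag{11}$$
Their real parts equal $(x_k+x_l)/\chi\ge2/\chi$, and their moduli are at most $2\sqrt{\kappa_0}$. Thus $\kappa\le\chi\sqrt{\kappa_0}\le\kappa_0$. Moreover,
$$\frac1n\sum_j|(H_j)_{\gamma kl}|^2=\frac{x_k^2}{p_\gamma}+\frac{x_l^2}{1-p_\gamma}\le2N(x_k+x_l)^2\le2N\chi^2|H_{\gamma kl}|^2,$$
so $\rho\le\rho_0$.

### C.2 Two lemmas

> **Lemma C.1.** Suppose that a span method has made $T_\gamma$ calls to indices in $S_\gamma$, and any number of other calls. For every $w$ in the span of the answers, the $M\times M$ matrix $(w_{\gamma kl})_{k,l}$ has rank at most $T_\gamma+1$.

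*Proof.* Let $B(x)=\prod(1+sxe^{\mathrm i\psi}/p_\gamma)$, where the product runs over the step sizes $s$ of the resolvent calls made so far to $S_\gamma$. This polynomial has degree at most $T_\gamma$ and no zero on $(0,\infty)$. Let $\mathcal V$ be the space of vectors $w$ such that
$$w_{\gamma kl}=P_l(x_k)/B(x_k)\quad\text{for all }k,l,$$
for some complex polynomials $P_l$ of degree at most $T_\gamma$. It contains $\mathbf 1$.

We show by induction on the calls that $\mathcal V$ contains every answer. For a query point $z\in\mathcal V$, the answer is $H_jz-\mathbf 1$ or $(I+sH_j)^{-1}(z+s\mathbf 1)$.

- If $j\notin S_\gamma$, then on block $\gamma$ the entries of $H_j$ depend only on $l$. Both answers lie in $\mathcal V$.
- An evaluation of $g_j$ with $j\in S_\gamma$ raises the numerator degree by at most one, and $T_\gamma$ increases by one.
- A resolvent call with $j\in S_\gamma$ multiplies $B$ by one linear factor, and $T_\gamma$ increases by one. The new answer has the new denominator. The older answers are rewritten over it by multiplying their numerators by that factor.

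So for $w\in\mathcal V$, all columns of $(w_{\gamma kl})_{k,l}$ lie in one space of dimension at most $T_\gamma+1$. ∎

> **Lemma C.2.** The $M\times M$ matrix with entries $C_{kl}=\operatorname{sech}\big((k-l)h/2+\mathrm i\psi\big)$ is Hermitian. It satisfies $|C_{kl}|\le\chi$ and $\lambda_{\min}(C)\ge2\pi\sqrt\varepsilon/h$.

*Proof.* The entry bound follows from $\operatorname{Re}\cosh(x+\mathrm i\psi)=\cosh x\cos\psi\ge1/\chi$ for real $x$. We use the Fourier integral
$$\operatorname{sech}(z/2)=\int_{\mathbb R}e^{\mathrm i\omega z}\operatorname{sech}(\pi\omega)\,d\omega,\qquad|\operatorname{Im}z|<\pi,$$
at $z=(k-l)h+2\mathrm i\psi$. It shows that $C$ is Hermitian and that, for $\xi\in\mathbb C^M$,
$$\sum_{k,l}\xi_k\bar\xi_lC_{kl}=\int_{\mathbb R}\Big|\sum_k\xi_ke^{\mathrm i\omega kh}\Big|^2e^{-2\psi\omega}\operatorname{sech}(\pi\omega)\,d\omega.$$
Restrict the integral to $[-2\pi/h,0]$. Since $\pi-2\psi=2\arcsin(1/\chi)\le\pi/\chi$, on this interval
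$$e^{-2\psi\omega}\operatorname{sech}(\pi\omega)\ge e^{-(\pi-2\psi)|\omega|}\ge e^{-2\pi^2/(\chi h)}=\sqrt\varepsilon.$$
By Parseval's identity, the squared modulus integrates to $(2\pi/h)\|\xi\|^2$ over the interval. ∎

### C.3 Conclusion of the proof

Suppose that a run makes fewer than $N(M-1)/2$ calls and returns $w$. Then more than $N/2$ groups have $T_\gamma<M-1$.

Fix such a group, and let $E_{kl}=g(w)_{\gamma kl}=H_{\gamma kl}w_{\gamma kl}-1$. By (11),
$$2\sqrt{x_kx_l}\;w_{\gamma kl}=C_{kl}+C_{kl}E_{kl}.$$
By Lemma C.1, the matrix on the left is singular. Hence the perturbation $(C_{kl}E_{kl})_{k,l}$ has operator norm at least $\lambda_{\min}(C)$. Lemma C.2 then gives
$$\chi\|E\|_F\ge\frac{2\pi\sqrt\varepsilon}h.$$
Sum the squares over these groups. We have $\|g(0)\|=\sqrt N\,M$ and $hM\le2hX=\ln\kappa_0$, so
$$\frac{\|g(w)\|}{\|g(0)\|}\ge\frac{\sqrt2\,\pi\sqrt\varepsilon}{\chi\ln\kappa_0}>\frac{\sqrt\varepsilon}{\kappa_0}\ge\varepsilon.$$
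Here we used $\chi\le\sqrt{\kappa_0}$, $\ln\kappa_0\le\sqrt{\kappa_0}$ and $\varepsilon\le\kappa_0^{-2}$.

A run that reaches accuracy $\varepsilon$ therefore makes at least
$$\frac{N(M-1)}2\ge\frac{NX}4=\frac{N\chi\ln\kappa_0\ln(1/\varepsilon)}{32\pi^2}\ge\frac{\Phi(\rho_0)\ln\kappa_0\ln(1/\varepsilon)}{96\pi^2}$$
calls. Since $96\pi^2<1000$, the theorem follows. ∎
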